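\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,algorithm,hyperref}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\1}{\mathds{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\re}{\operatorname{Re}}
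\newcommand{\as}{\alpha_*}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}

\title{Non-Convex Gradient Descent Learns Halfspaces to Error\\
$2.0917\ldots\cdot\opt$, and the Constant Is Sharp}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the best constant in the guarantee $O(\opt)+\eps$ for learning
halfspaces with adversarial label noise, in two settings. In both it is
$\as=1/(4\Phi(-\sqrt{2\ln2}))=2.0917\ldots$, where $\Phi$ is the normal distribution
function. Gradient descent on explicit non-convex surrogates finds a halfspace of error
$\as\opt+\eps$ from $\widetilde O(d/\eps^2)$ examples, provided that the marginal is
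isotropic and its two-dimensional projections are close to Gaussian. For the Gaussian
itself, no efficient statistical query algorithm achieves a smaller factor at the
accuracy of $d^{1.49}$ examples. For well-behaved marginals with nearly Gaussian
projections, no polynomial-time proper learner achieves a smaller factor with
\emph{any} polynomial number of examples, assuming that the Gaussian instance is hard
for all efficient algorithms at some sample size $d^{1+\kappa}$. Under the randomized
Exponential Time Hypothesis alone, well-behaved marginals admit no proper
polynomial-time approximation scheme.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

A halfspace is a function $h_{\bw,s}(\bx)=\sign(\dotp{\bw}{\bx}+s)$, with $\bw\in\R^d$
a unit vector and $s\in[-\infty,\infty]$. It is \emph{homogeneous} if $s=0$. We are
interested in how closely an efficient learner can compete with the best halfspace
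when nothing is assumed about the labels.

\begin{definition}[Learning with Approximation Factor $\alpha$]
For a distribution $\D$ on $\R^d\times\{\pm1\}$, let
$\err(h)=\pr_{(\bx,y)\sim\D}[h(\bx)\ne y]$ and let $\opt$ be the infimum of $\err$
over halfspaces. An \emph{$(\alpha,\eps)$-learner} for a family of marginals receives
examples from any $\D$ whose marginal $\D_\bx$ is in the family. With probability at
least $2/3$, it outputs $h$ with $\err(h)\le\alpha\cdot\opt+\eps$. It is \emph{proper}
if $h$ is always a halfspace.
\end{definition}

Diakonikolas, Kontonis, Tzamos and Zarifis~\cite{DKTZ20} proved that SGD on a sigmoid
loss learns homogeneous halfspaces with factor $O(1)$. Their algorithm is proper and
uses $\widetilde O(d/\eps^4)$ examples. Apart from isotropy, it needs assumptions only
on two-dimensional projections.

\begin{definition}[Well-behaved and $\delta$-Gaussian marginals]\label{def:wb}
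Let $\D_\bx$ be isotropic (mean zero, covariance $I$), and write $\gamma_V$ for the
density of its projection on a subspace $V$. Following~\cite{DKTZ20}, $\D_\bx$ is
\emph{$(U,R)$-well-behaved} with envelope $t(\cdot)$ if for every plane $V$:
\begin{enumerate}
\item $\gamma_V(\bp)\ge1/U$ whenever $\|\bp\|\le R$;
\item $\gamma_V(\bp)\le t(\|\bp\|)$ everywhere, and each of $\sup t$,
$\int_Vt(\|\bp\|)\,d\bp$ and $\int_V\|\bp\|t(\|\bp\|)\,d\bp$ is at most $U$.
\end{enumerate}
We call an isotropic $\D_\bx$ \emph{$\delta$-Gaussian} if its projection on every plane
is within total variation distance $\delta$ of $\N(0,I_2)$.
\end{definition}

How small can the factor $O(1)$ be made? For the Gaussian marginal, every factor above
$1$ is achievable properly in polynomial time for homogeneous
halfspaces~\cite{DKKTZ21}, at the price of a sample size $d^k$ with $k$ growing as the
factor approaches $1$. This leaves two questions. What is the best factor with a
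near-linear number of examples, as in~\cite{DKTZ20}? And do additional examples still
help when only the two-dimensional projections of the marginal are controlled?

\subsection{Our Contributions}

The two questions lead to the same number. Set
\begin{equation}\label{eq:const}
a=\sqrt{2\ln2}=1.1774\ldots,\qquad \rho=2\Phi(-a)=0.2390\ldots,\qquad
\as=\frac1{2\rho}=2.0917\ldots
\end{equation}
Our first result is that gradient descent attains this factor, even against
non-homogeneous halfspaces.

\begin{theorem}\label{thm:upper}
There is an absolute constant $c>0$ such that the following holds for all
$\eps\in(0,1/2)$. If $\D_\bx$ is $c\eps^2$-Gaussian, then Algorithm~\ref{alg} draws
$O(d\log(1/\eps)/\eps^2)$ examples, runs in time $d^2\poly(1/\eps)$, and with
probability at least $99\%$ outputs a halfspace of error at most $\as\opt+\eps$.
\end{theorem}

A statistical query (SQ) algorithm with tolerance $\tau$ sees $\D$ only through
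estimates of $\E[q(\bx,y)]$, accurate to $\pm\tau$, for functions $|q|\le1$ of its
choice. Tolerance $\tau$ models a sample of size $\tau^{-2}$. For the Gaussian marginal
our algorithm needs tolerance $\widetilde\Omega(\eps/\sqrt d)$. The next theorem shows
that its factor remains optimal up to sample size almost $d^{3/2}$.

\begin{theorem}\label{thm:sq}
Fix $1\le\alpha<\as$, $0<\eps<(\as-\alpha)\rho$ and $\kappa\in(0,1/2)$. Every SQ
$(\alpha,\eps)$-learner for $\N(0,I_d)$ with tolerance $d^{-3/4+\kappa}$, proper or
not, makes $2^{\Omega(d^\kappa)}$ queries.
\end{theorem}

The hard instance is explicit. Let $f(z)=\sign(z)$ for $|z|\le a$ and $f(z)=-\sign(z)$
otherwise. Let $\D_\bv$ be the law of $(\bx,f(\dotp{\bv}{\bx}))$ for $\bx\sim\N(0,I_d)$.
Let $\D_0$ have the same marginal and an independent uniform label. Our next result
assumes that this instance is also hard outside the SQ model.

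\begin{assumption}\label{ass}
For some $\kappa\in(0,1/2)$, no polynomial-time algorithm distinguishes, with advantage
$1/2$, between $\lceil d^{1+\kappa}\rceil$ examples from $\D_0$ and as many examples
from $\D_\bv$, where $\bv$ is a hidden uniformly random unit vector.
\end{assumption}

This is a weak form of the conjectured gap for single-index models of generative
exponent three~\cite{DPLB24}. Its SQ and low-degree versions hold for every
$\kappa<1/2$ (Section~\ref{sec:sq}).

\begin{theorem}\label{thm:wb}
Under Assumption~\ref{ass}, there is a constant $U$ with the following property. For
all $1\le\alpha<\as$, $0<\eps<(\as-\alpha)\rho$ and $\delta>0$, there is no
polynomial-time proper $(\alpha,\eps)$-learner for the marginals that are both
$(U,1)$-well-behaved and $\delta$-Gaussian.
\end{theorem}

Here the learner may draw any polynomial number of examples. Thus, for small fixed
$\eps$, the best proper factor jumps from $1$ at $\delta=0$ to $\as-O(\eps)$ at
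arbitrarily small $\delta>0$. In particular, the main theorem of~\cite{DKTZ20} cannot
be strengthened to an approximation scheme. This last conclusion also follows from a
worst-case assumption.

\begin{theorem}\label{thm:eth}
Assume the randomized Exponential Time Hypothesis (ETH). There are absolute constants
$c,U>0$ such that no polynomial-time proper $(1+c,c)$-learner exists for
$(U,1)$-well-behaved marginals, even with an exponentially decaying envelope.
\end{theorem}

For well-behaved marginals, both hardness factors persist when $\opt$ is arbitrarily
small (Corollary~\ref{cor:small}). In all our lower bounds, the halfspace that the
learner fails to compete with is homogeneous, so they apply to the setting
of~\cite{DKTZ20}.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.2}
\caption{Approximation factors of efficient proper learners. The two cited upper bounds
are for homogeneous halfspaces.}
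\begin{tabular}{llll}
\hline\hline
Marginal & Examples & Achievable & Not achievable\\
\hline\hline
Gaussian & $\poly(d)$ & any $\alpha>1$ \cite{DKKTZ21} & \\
Gaussian & $\widetilde O(d)$ to $d^{1.49}$ & $\as$ [Thm~\ref{thm:upper}] &
 $\alpha<\as$ [Thm~\ref{thm:sq}, SQ]\\
Well-behaved, $\delta$-Gaussian & $\poly(d)$ & $\as$ [Thm~\ref{thm:upper}] &
 $\alpha<\as$ [Thm~\ref{thm:wb}, Asm.~\ref{ass}]\\
Well-behaved & $\poly(d)$ & $O(1)$ \cite{DKTZ20} & $1+c$ [Thm~\ref{thm:eth}, ETH]\\
\hline
\end{tabular}
\end{table}

We note three limits of these results. Our algorithm may output a halfspace with a
bias even if the best halfspace has none. For Gaussian and $\delta$-Gaussian marginals,
$\as$ is the worst case over all noise levels, and we do not determine the best factor
as $\opt\to0$. Finally, Theorems~\ref{thm:wb} and~\ref{thm:eth} say nothing about
improper learners.

\subsection{Overview of Techniques}

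Suppose that the current direction $\bw$ makes angle $\vartheta$ with the target.
Conditionally on $\dotp{\bw}{\bx}$, the target is a threshold $\sign(b+g)$ in one
Gaussian variable $g$. The offset $b$ can be computed from $\vartheta$ and the bias of
the target, while the direction of $g$ is unknown. If the labels correlate with $g$, a
gradient step makes progress. If they do not, the adversary has paid to cancel this
correlation, and we compare the payment with the error of predicting from $b$ alone.

At $b=0$, the cheapest cancellation flips the labels on $\{|g|>a\}$. It costs $\rho$
and leaves error $1/2$, which gives the ratio $\as$. The core of the upper bound is
that \emph{no other offset is better for the adversary} (Lemma~\ref{lem:ineq}). There
is little room in this inequality: it is tight to third order at $b=0$, and the
adversary gets ratio $2$ at every large $b$. We prove it with an explicit dual
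solution. One dual variable becomes the derivative of the surrogate loss, and the other
describes a random bias for the output. Since $\vartheta$ is unknown, the algorithm
slowly lowers an upper bound on it. Progress is needed only at the moments when this
bound is nearly tight.

Theorem~\ref{thm:wb} comes from a transfer argument. We show that a suitably smoothed
empirical distribution of $d^{1+\kappa}$ Gaussian points is itself well-behaved and
$\delta$-Gaussian. A proper learner can draw as many examples from it as it likes, and
its output generalizes because halfspaces have small VC dimension. Hence a proper
learner for this family never needs more than $d^{1+\kappa}$ Gaussian examples.
For Theorem~\ref{thm:eth}, we build a marginal whose third moments given the label
encode the best separable state problem.

\subsection{Related Work}

Constant factors were first obtained by localization~\cite{ABL17}, and for general
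Gaussian halfspaces in~\cite{DKS18}. The closest algorithm to ours is that
of~\cite{DKTZ22}, which runs gradient descent on a sequence of non-convex surrogates of
shrinking width. We borrow that idea. Recent work treats general halfspaces under
log-concave marginals~\cite{DKM26,Zhe26}. To our knowledge, none of these works
identifies an optimal constant. Approximation schemes for rotation-invariant marginals
appear in~\cite{Dan15,DKKTZ21}, and proper Gaussian learners with error $\opt+\eps$
in~\cite{DKKTZ21,TV26}. The lower bounds of~\cite{DKPZ21,HJ26} concern the growth of
the exponent of $d$ as the excess error tends to zero. Those of~\cite{DKTZ20,JAAKK22}
concern convex surrogates.

The function $f$ is the reversed-wedge perceptron of statistical physics, where the
special role of $\sqrt{2\ln2}$ is known~\cite{INK97}. The number $\rho$ is also the
breakdown point of LP decoding~\cite{DMT07}, for the same reason. Given $f$,
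Theorem~\ref{thm:sq} follows from standard arguments~\cite{DKS17,DPLB24}; what is new is
that this instance is extremal. The principle that conditional moments either reveal a
new direction or certify a good hypothesis is developed in~\cite{DIKZ25}, where upper
and lower bounds match up to constant multiples of the noise rate.
Theorem~\ref{thm:eth} starts from~\cite{HM13}, and its use of Gaussian tensors is in
the spirit of~\cite{BBHKSZ12}.

\section{Preliminaries and Notation}

We assume $d\ge2$ and count real arithmetic operations. We write $\|\cdot\|$ for the
Euclidean or operator norm, $\theta(\bu,\bv)$ for the angle between two vectors, and
$z_+=\max(z,0)$. The standard normal density is $\varphi$, so $2\varphi(a)=\varphi(0)$.
For $g\sim\N(0,1)$ let $\ell(z)=\E(g-z)_+=\varphi(z)-z\Phi(-z)$. The usual bound on
Mills' ratio gives, for $z\ge0$,
\begin{equation}\label{eq:mills}
\Phi(-z)\ge\frac{z\varphi(z)}{1+z^2},\qquad \ell(z)\le\frac{\varphi(z)}{1+z^2}.
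\end{equation}

\begin{fact}[\cite{Ver18,GJ95}]\label{fact:vc}
For a class of sets of VC dimension $k$, the largest difference between true and
empirical probabilities on $N$ independent points has expectation $O(\sqrt{k/N})$.
A class defined by a fixed Boolean combination of constant-degree polynomial
inequalities in $O(d)$ real parameters has VC dimension $O(d)$.
\end{fact}

\begin{fact}[see \cite{Ver18}]\label{fact:sv}
With probability at least $1-2e^{-cr^2}$, where $c>0$ is absolute, all singular values
of a $k\times d$ standard Gaussian matrix lie within $\sqrt d+r$ of $\sqrt k$.
\end{fact}

\begin{claim}\label{clm:lip}
If $\D_\bx$ is $\delta$-Gaussian, then
$\pr[h_{\bv,s}(\bx)\ne h_{\bv',s'}(\bx)]\le\theta(\bv,\bv')+|s-s'|+\delta$.
\end{claim}
\begin{proof}
The event depends on a planar projection, so at cost $\delta$ we may take
$\bx\sim\N(0,I_2)$. Changing the bias costs at most $\varphi(0)|s-s'|$. A halfspace meets
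each centered circle in an arc, and a rotation by $\theta$ changes at most a
$\theta/\pi$ fraction of the circle.
\end{proof}

\section{Non-Convex Gradient Descent Achieves the Factor $\as$}

This section proves Theorem~\ref{thm:upper}. Put $b_0=a/\as=0.5628\ldots$ and
$b_1=(a-b_0)/\sqrt{1-b_0^2}=0.743\ldots$, and define
\[
\mu(b)=\begin{cases}b/b_0,&|b|\le b_0,\\ \sign(b),&|b|\ge b_0,\end{cases}
\qquad
\lambda(b)=\begin{cases}\sqrt{1-b^2}/b_0,&|b|\le b_0,\\
\sqrt{1-b_0^2}/b_0,&b_0\le|b|\le b_1,\\ (\as-1)/|b|,&|b|\ge b_1.\end{cases}
\]
Both functions are continuous. Also, $0<\lambda<2$, and $\lambda$ is non-increasing in
$|b|$. For a unit vector $\bw$, an angle $\vartheta\in(0,\pi/2]$ and $s\in\R$, let
\[
b(\bx)=\frac{\dotp{\bw}{\bx}\cos\vartheta+s}{\sin\vartheta},\qquad
\Gamma(\bw,\vartheta,s)=\E_{(\bx,y)\sim\D}\big[\lambda(b(\bx))\,y\,\bx\big].
\]
For $\vartheta<\pi/2$, the vector $-\Gamma$ is the gradient in $\bw$ of the non-convex
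surrogate $-\tan\vartheta\cdot\E[y\Lambda(b(\bx))]$, where $\Lambda'=\lambda$. Write
$e(\bw)=\inf_{s'}\err(h_{\bw,s'})$. Our structural lemma says that either $\bw$ already
achieves the factor $\as$, or $\Gamma$ points towards the target.

\begin{lemma}[Small error or useful gradient]\label{lem:struct}
Let $\D_\bx$ be $\delta$-Gaussian, let $\bw,\bu$ be orthonormal, and let
$\bv=\bw\cos\vartheta+\bu\sin\vartheta$ with $\vartheta\in(0,\pi/2]$. For every $s\in\R$,
\[
e(\bw)\le\as\err(h_{\bv,s})+\tfrac12\dotp{\Gamma(\bw,\vartheta,s)}{\bu}+O(\sqrt\delta).
\]
\end{lemma}

It rests on the following one-dimensional inequality.

\begin{lemma}\label{lem:ineq}
For $g\sim\N(0,1)$ and every $b\in\R$,
\[
J(b):=\tfrac12-\mu(b)\big(\Phi(b)-\tfrac12\big)-\lambda(b)\varphi(b)
+\E\big(|\mu(b)+\lambda(b)g|-\as\big)_+\le0 .
\]
\end{lemma}
\begin{proof}
Since $J$ is even, we take $b\ge0$.

\smallskip\noindent\emph{Case 1: $b\le b_0$.} Let $\sigma=\sqrt{1-b^2}$. Then $b<0.6$
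and $\sigma>0.8$. As $b_0\as=a$, we have $b_0J(b)=b_0/2-G(b)+F(b)$, where
\[
G(b)=b\big(\Phi(b)-\tfrac12\big)+\sigma\varphi(b),\qquad F(b)=\E(|b+\sigma g|-a)_+ .
\]
Here $G(0)=\varphi(0)$ and $F(0)=2\varphi(a)-a\rho=\varphi(0)-b_0/2$, so $J(0)=0$. It
suffices to show that $G'\ge0$ and $F'\le0$.

The series $\Phi(b)-\frac12=\varphi(b)(b+b^3/3+b^5/15+\cdots)$ has non-negative terms.
Therefore
\[
G'(b)=\Phi(b)-\tfrac12+b\varphi(b)\Big(1-\sigma-\frac1\sigma\Big)
\ge b\varphi(b)\Big(\frac{b^2}3-\frac{(1-\sigma)^2}{\sigma}\Big)
=b^3\varphi(b)\Big(\frac13-\frac{b^2}{\sigma(1+\sigma)^2}\Big)\ge0 .
\]
Next, $F(b)=\E(\sigma g-(a-b))_++\E(\sigma g-(a+b))_+$. The partial derivatives of
$\E(\sigma g-z)_+$ in $z$ and in $\sigma$ are $-\Phi(-z/\sigma)$ and $\varphi(z/\sigma)$.
Put $m=a/\sigma$ and $r_0=b/\sigma=-d\sigma/db$. Then
\[
F'(b)=\int_0^{r_0}k(r)\,dr-r_0k(r_0),\qquad
k(r)=\varphi(m-r)+\varphi(m+r)=2\varphi(m)e^{-r^2/2}\cosh(mr).
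\]
So it is enough that $k$ be non-decreasing on $[0,r_0]$. Its logarithmic derivative
$m\tanh(mr)-r$ is concave for $r\ge0$ and vanishes at $0$. At $r_0$ it equals
$(a\tanh(ab/\sigma^2)-b)/\sigma$. This is non-negative, because
\[
a\tanh(ab/\sigma^2)\ge a\tanh(ab)\ge a^2b\,(1-a^2b^2/3)\ge1.38\cdot0.83\cdot b\ge b .
\]

\smallskip\noindent\emph{Case 2: $b\ge b_1$.} Now $\mu=1$ and $\lambda=(\as-1)/b$. Let
$Q=(\as+1)/(\as-1)$, which satisfies $Q^2>8$. The expectation in $J$ equals
$\lambda\ell(b)+\lambda\ell(Qb)$, and so
\[
J(b)=(\as-1)\frac{\ell(Qb)}{b}-(\as-2)\Phi(-b).
\]
By~\eqref{eq:mills} and $b^2\ge b_1^2>0.55$,
\[
\frac{\ell(Qb)}{b\,\Phi(-b)}\le e^{-7b^2/2}\,\frac{1+b^{-2}}{1+8b^2}
\le e^{-1.925}\cdot\frac{2.82}{5.4}<0.08<\frac{\as-2}{\as-1}.
\]
Hence $J(b)<0$.

\smallskip\noindent\emph{Case 3: $b_0\le b\le b_1$.} Here $\mu=1$ and $\lambda$ is
constant, so $J'(b)=\varphi(b)(\lambda b-1)$. The derivative can change sign only from
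negative to positive. Thus $J(b)\le\max\{J(b_0),J(b_1)\}\le0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:struct}]
Write $b=b(\bx)$, $g=\dotp{\bu}{\bx}$ and $\chi=\sign(b+g)=h_{\bv,s}(\bx)$. Let
\[
L=\mu(b)+\lambda(b)g,\qquad \Psi=\tfrac12(1-\chi L)+(|L|-\as)_+ .
\]
For both values of $y$ we have
\begin{equation}\label{eq:point}
\tfrac12(1-yL)\le\as\1\{y\ne\chi\}+\Psi .
\end{equation}
This is immediate if $y=\chi$. If $y=-\chi$, it reads $\chi L\le\as+(|L|-\as)_+$.

We take expectations in~\eqref{eq:point}. If $\xi$ is uniform on $[-b_0,b_0]$, then
$\mu(b)=\E_\xi\,\sign(b+\xi)$. For each $\xi$, the function $\sign(b(\bx)+\xi)$ has the
form $h_{\bw,s'}$, with $s'=\pm\infty$ when $\vartheta=\pi/2$. Hence
$\E[\frac12(1-y\mu(b))]\ge e(\bw)$, and the left side of~\eqref{eq:point} has expectation
at least $e(\bw)-\frac12\dotp{\Gamma}{\bu}$.

It remains to bound $\E\Psi$. Under the Gaussian, $g$ is independent of $b$, with
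$\E[\chi\mid b]=2\Phi(b)-1$ and $\E[\chi g\mid b]=2\varphi(b)$. So
$\E[\Psi\mid b]=J(b)\le0$ by Lemma~\ref{lem:ineq}. In general, $\Psi$ is a function of a
planar projection and $|\Psi|\le2+3|g|$. By isotropy, $\E\Psi^2=O(1)$ under both
$\D_\bx$ and the Gaussian. By Cauchy--Schwarz, the two expectations of $\Psi$ differ by
$O(\sqrt\delta)$.
\end{proof}

The algorithm uses a single sample throughout. Hats denote empirical averages over it.

\begin{algorithm}[H]
\caption{Gradient descent with a shrinking angle}\label{alg}
\begin{algorithmic}[1]
\State Let $\eta$ be a small constant multiple of $\eps$, with $1/\eta$ an integer, and
let $\beta=\eta^2/20$.
\State Let $\vartheta_k=\pi/2-k\beta\eta$, and let $T$ be the first $k$ with
$\vartheta_k\le\eta$.
\State Draw $N=\Theta(d\log(1/\eta)/\eta^2)$ examples.
\For{$s\in\eta\mathbb{Z}\cap[-1/\eta,1/\eta]$ and $\bw_0\in\{\pm\mathbf{e}_1\}$}
 \For{$k=0,\dots,T-1$}
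  \State $\bp_k\gets\proj_{\bw_k^\perp}\widehat\Gamma(\bw_k,\vartheta_k,s)$
  \State $\bw_{k+1}\gets(\bw_k+\beta\bp_k)/\|\bw_k+\beta\bp_k\|$
 \EndFor
\EndFor
\State \Return the minimizer of $\widehat\err(h_{\bw,s'})$ over all iterates $\bw$ and
all biases $s'$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:unif}
Let $\D_\bx$ be $\delta$-Gaussian, with $\delta$ at most a small constant times $\eta^2$.
With probability at least $99\%$, we have $\|\widehat\Gamma-\Gamma\|\le\eta$ for all
$(\bw,\vartheta,s)$, and $|\widehat\err(h)-\err(h)|\le\eta$ for all halfspaces $h$.
\end{lemma}
\begin{proof}
The second statement follows from Fact~\ref{fact:vc}. For the first, we bound the
deviation of $\lambda(b(\bx))yz$, where $z=\dotp{\bu}{\bx}$, uniformly over
$(\bw,\vartheta,s)$ and unit $\bu$. For $B\ge1$ write
\[
\lambda(b)=\int_0^2\1\{\lambda(b)>r\}\,dr,\qquad
z=\int_0^B\big(\1\{z>r\}-\1\{z<-r\}\big)\,dr+z',\qquad |z'|=(|z|-B)_+ .
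\]
The sets $\{\bx:\lambda(b(\bx))>r\}$ are slabs, possibly trivial. By
Fact~\ref{fact:vc}, the part without $z'$ has expected uniform deviation
$O(B\sqrt{d/N})$. For the remainder, isotropy and Cauchy--Schwarz give
$\E|z'|\le(\delta+2e^{-B^2/2})^{1/2}$. The function $(|z|-B)_+$ is $1$-Lipschitz and
vanishes at $0$, and $\E\|\sum_i\pm\bx_i\|\le\sqrt{Nd}$ for random signs. By
symmetrization and contraction~\cite{Ver18}, the empirical mean of $|z'|$ has expected
uniform deviation $O(\sqrt{d/N})$. Altogether,
\[
\E\sup\|\widehat\Gamma-\Gamma\|=O\big(B\sqrt{d/N}+\sqrt\delta+e^{-B^2/4}\big).
\]
Take $B$ to be a large constant times $\sqrt{\log(1/\eta)}$ and apply Markov's
inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Condition on the event of Lemma~\ref{lem:unif}. Isotropy gives $\|\Gamma\|\le2$. Hence
$\|\bp_k\|\le3$, and each step turns $\bw_k$ by an angle of at most $3\beta$. By
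Claim~\ref{clm:lip} and Chebyshev's inequality, some $h^*=h_{\bw^*,s}$ with $s$ in the
grid has $\err(h^*)\le\opt+O(\eta)$. Consider the run with this $s$ and with
$\theta(\bw_0,\bw^*)\le\pi/2$. We claim that, for a large absolute constant $C$, some
$k\le T$ satisfies
\begin{equation}\label{eq:good}
e(\bw_k)\le\as\err(h^*)+C\eta .
\end{equation}
The last line of the algorithm then returns a halfspace of error $\as\opt+O(\eta)$.

Suppose that~\eqref{eq:good} fails for all $k<T$. We show by induction that
$\theta_k:=\theta(\bw_k,\bw^*)\le\vartheta_k$ for all $k\le T$. This holds for $k=0$. Let
$k<T$. If $\theta_k\le\vartheta_k-4\beta$, then
$\theta_{k+1}\le\vartheta_k-\beta\le\vartheta_{k+1}$.

Otherwise $\vartheta_k-4\beta<\theta_k\le\vartheta_k$. Then $\theta_k\ge\eta/2$ and
$\sin\theta_k\ge\eta/4$. Write $\bw^*=\bw_k\cos\theta_k+\bu\sin\theta_k$ with $\bu$ a
unit vector orthogonal to $\bw_k$, and set
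$\bv=\bw_k\cos\vartheta_k+\bu\sin\vartheta_k$. By Claim~\ref{clm:lip},
$\err(h_{\bv,s})\le\err(h^*)+4\beta+\delta$. Since~\eqref{eq:good} fails and $C$ is
large, Lemma~\ref{lem:struct} gives $\dotp{\Gamma(\bw_k,\vartheta_k,s)}{\bu}\ge3\eta$.
Therefore $\dotp{\bp_k}{\bu}\ge2\eta$. Using $\|\bw_k+\beta\bp_k\|\le1+5\beta^2$ and
$5\beta\le\eta\sin\theta_k$, we get
\[
\cos\theta_{k+1}\ge\cos\theta_k+2\beta\eta\sin\theta_k-5\beta^2
\ge\cos\theta_k+\beta\eta\sin\theta_k\ge\cos(\theta_k-\beta\eta).
\]
So $\theta_{k+1}\le\vartheta_{k+1}$, which completes the induction. In particular
$\theta_T\le\eta$, and Claim~\ref{clm:lip} gives~\eqref{eq:good} for $k=T$.

There are $O(\eta^{-5})$ iterates in total. Each needs time $O(Nd)$ for the gradient and
$O(N\log N)$ to find its best bias by sorting.
\end{proof}

For the Gaussian marginal, the same proof gives an SQ algorithm with tolerance
$\widetilde\Omega(\eps/\sqrt d)$. It estimates each coordinate of $\Gamma$ to within
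$\eta/\sqrt d$, after truncating that coordinate of $\bx$ at $O(\sqrt{\log(d/\eta)})$,
and it takes the final bias from the grid.

\section{Smaller Factors Are Hard}

\subsection{The Gaussian Marginal with Fewer than $d^{3/2}$ Examples}\label{sec:sq}

Write $f_\bv(\bx)=f(\dotp{\bv}{\bx})$. On $\D_\bv$, the halfspace $h_{\bv,0}$ has error
$\rho$. The function $f$ is odd, and $\E[gf(g)]=2\varphi(0)-4\varphi(a)=0$. So its
normalized Hermite coefficients $\hat f_j$ vanish for $j\le2$, and
\begin{equation}\label{eq:corr}
|\E[f_\bu f_\bv]|=\Big|\sum_{j\ge3}\hat f_j^2\dotp{\bu}{\bv}^j\Big|\le|\dotp{\bu}{\bv}|^3 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Let $\tau=d^{-3/4+\kappa}$. By concentration on the sphere and a union bound, there is a
set $\mathcal V$ of $2^{\Omega(d^\kappa)}$ unit vectors with
$|\dotp{\bu}{\bv}|^3\le\tau^2/2$ for all distinct $\bu,\bv\in\mathcal V$. Suppose that
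$q:\R^d\to[-1,1]$ has $|\E[qf_\bv]|>\tau$ for $m$ vectors $\bv\in\mathcal V$. Summing
these $f_\bv$ with suitable signs, Cauchy--Schwarz and~\eqref{eq:corr} give
$m^2\tau^2\le m+m^2\tau^2/2$. Hence $m\le2/\tau^2$.

Fix the learner's coins and answer its $n$ queries according to $\D_0$. A query has the
form $q_0(\bx)+yq_1(\bx)$ with $|q_1|\le1$, and the answer is valid for $\D_\bv$ unless
$|\E[q_1f_\bv]|>\tau$. We apply the same bound to the output hypothesis. For all but
$2(n+1)/\tau^2$ vectors $\bv$, all answers are valid and the output has error at least
$(1-\tau)/2$. For large $d$ this exceeds $\alpha\rho+\eps$, since $\as\rho=1/2$. Success
for a random $\bv\in\mathcal V$ thus requires $n=2^{\Omega(d^\kappa)}$.
\end{proof}

The low-degree evidence for Assumption~\ref{ass} also follows from~\eqref{eq:corr}. The
likelihood ratio of $N$ examples is $\E_\bv\prod_i(1+y_if_\bv(\bx_i))$. Its projection
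on polynomials of degree $D$ has squared norm at most
$\sum_{j\le D}\binom Nj\E|\dotp{\bu}{\bv}|^{3j}\le\sum_{j\le D}(N(3D/d)^{3/2})^j$, where
$\bu,\bv$ are independent and uniform. This is $1+o(1)$ when $N=o((d/D)^{3/2})$.

\begin{remark}
An analysis through stationary points, as in~\cite{DKTZ20}, cannot give a factor below
$2$ even for small $\opt$. For Gaussian $\bx$, let $y=\sign(x_1)$ if
$|x_1|\ge|x_2|\tan\theta$ and $y=-\sign(x_1)$ otherwise. The label is even in every
$x_j$ with $j\ge2$. So $\mathbf e_1$ is stationary on the sphere for every smooth loss
of $y\dotp{\bw}{\bx}$ with bounded derivative. Its error is $2\theta/\pi$, whereas
$\mathbf e_1\cos\theta+\mathbf e_2\sin\theta$ has error $\theta/\pi$.
\end{remark}

\subsection{Well-Behaved Marginals with Any Number of Examples}

Fix $\kappa\in(0,1/2)$ and a small constant $\eta>0$. Let $N=\lceil d^{1+\kappa}\rceil$,
and let $(\bx_i,y_i)_{i\le N}$ be examples whose points are independent standard
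Gaussians. We define $\widetilde\D$ as the law of
\[
\big(\zeta(S\bx_i+\bz),\ \zeta y_i\big),
\]
where the following are independent: $i$ is uniform in $\{1,\dots,N\}$, $\zeta$ is a
uniform sign, $S$ is uniform on $[1-2\eta,1-\eta]$, and
\[
\bz\sim\N(0,\Sigma),\qquad \Sigma=I-\E[S^2]\cdot\frac1N\sum_i\bx_i\bx_i^\top .
\]
Let $\sigma^2=1-\E S^2\in[\eta,4\eta]$. By Fact~\ref{fact:sv},
$\|\Sigma-\sigma^2I\|=o(1)$ with probability $1-o(1)$. In that case $\widetilde\D$ is
well defined, can be sampled efficiently, and has an exactly isotropic marginal. The
random scale $S$ spreads each far point along its ray. This gains the extra power of
decay that Definition~\ref{def:wb} requires.

\begin{lemma}[A smoothed sample is well-behaved]\label{lem:smooth}
There is an absolute constant $A$ such that, with probability $1-o(1)$, the following
holds for the projections of $\widetilde\D_\bx$ on all subspaces $V$ of dimension one or
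two. The density $\gamma_V$ is within $O(\eta)$ of the standard Gaussian density, both
uniformly and in total variation, and $\gamma_V(\bp)\le A(1+\|\bp\|)^{-3-\kappa}$ for all
$\bp\in V$.
\end{lemma}
\begin{proof}
Let $\bp_i=\proj_V\bx_i$ and let $\psi_V$ be the density of $\proj_V\bz$. Then
\begin{equation}\label{eq:dens}
\gamma_V(\bp)=\frac1N\sum_i\E_{\zeta,S}\,\psi_V(\bp-\zeta S\bp_i).
\end{equation}

\emph{The bulk.} Replacing $\psi_V$ by the density of $\N(0,\sigma^2I)$
changes~\eqref{eq:dens} by $o(1)$, uniformly in $V$ and $\bp$. After this replacement,
the term for fixed $\zeta,S$ is a function of $\bx_i$ bounded by $O(1/\eta)$. Its
superlevel sets have the form $\{\bx:\|P\bx-\mathbf q\|^2<r\}$, where $P$ has at most two
rows. By Fact~\ref{fact:vc} and $N/d\to\infty$, with probability $1-o(1)$ we have
\[
\sup_{V,\bp}|\gamma_V(\bp)-\bar\gamma(\bp)|=o(1),
\]
where $\bar\gamma$ is the average over $S$ of the density of $\N(0,(S^2+\sigma^2)I)$ on
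$V$. The total variation distance is
$\int(\bar\gamma-\gamma_V)_+\le\int\min\{\bar\gamma,o(1)\}=o(1)$. Since
$|S^2+\sigma^2-1|\le2\eta$, the first assertion follows.

\emph{The number of far points.} By Fact~\ref{fact:sv} and a union bound over subsets,
with probability $1-o(1)$ the following holds for all $k$ and $V$. Any $k$ of the points
satisfy $\sum\|\bp_i\|^2\le C(d+k\log(eN/k))$, with $C$ absolute. Suppose that $k\ge1$
points have $\|\bp_i\|\ge r/2$. Then either $r^2\le8C\log(eN/k)$ or $k\le8Cd/r^2$. The
second alternative forces $r=O(\sqrt d)$, so that
$k/N=O(d^{-\kappa}r^{-2})=O(d^{-\kappa/2}r^{-2-\kappa})$. In both cases,
\begin{equation}\label{eq:far}
k/N=O\big(e^{-r^2/(8C)}+d^{-\kappa/2}r^{-2-\kappa}\big).
\end{equation}

\emph{The tail.} Let $r=\|\bp\|\ge1$. A term of~\eqref{eq:dens} with $\|\bp_i\|<r/2$ is
$O_\eta(e^{-\Omega(r^2)})$. A term with $\|\bp_i\|\ge r/2$ is an average of $\psi_V$ over
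segments of length at least $\eta r/2$. The integral of $\psi_V$ along any line is
$O_\eta(1)$, so such a term is $O_\eta(1/r)$. With~\eqref{eq:far}, this gives
\[
\gamma_V(\bp)=O_\eta\big(e^{-\Omega(r^2)}+d^{-\kappa/2}r^{-3-\kappa}\big).
\]
Hence there is $r_1=r_1(\eta)\ge1$ such that $\gamma_V(\bp)\le r^{-3-\kappa}$ for all
$r\ge r_1$ and all large $d$. For $\|\bp\|\le r_1$, the bulk estimate gives
$\gamma_V(\bp)\le\bar\gamma(\bp)+(1+r_1)^{-4}=O((1+\|\bp\|)^{-4})$ for large $d$, with an
absolute implied constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wb}]
Take $\kappa$ from Assumption~\ref{ass}, and take $\eta$ small in terms of
$\alpha,\eps,\delta$. Given $N$ examples from $\D_0$ or from $\D_\bv$, form
$\widetilde\D$. All statements below hold with probability $1-o(1)$. By
Lemma~\ref{lem:smooth}, the marginal is $\delta$-Gaussian and its planar densities are
at least $1/20$ on the unit disc. With the envelope $A(1+r)^{-3-\kappa}$, it is
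$(U,1)$-well-behaved for some $U=O(1/\kappa)$.

Suppose that the examples come from $\D_\bv$. Then $h_{\bv,0}$ has empirical error
$\rho+o(1)$. Smoothing changes its prediction only if
$|\dotp{\bv}{\bz}|\ge|\dotp{\bv}{\bx_i}|/2$. The variance of $\dotp{\bv}{\bz}$ is at most
$5\eta$, so by the law of large numbers this event has probability $O(\sqrt\eta)$.
Hence $h_{\bv,0}$ has error at most $\rho+O(\sqrt\eta)$ on $\widetilde\D$.

Suppose that they come from $\D_0$. By Fact~\ref{fact:vc}, every open or closed halfspace
has empirical error at least $1/2-o(1)$. For any halfspace $h$ and fixed
$(\zeta,S,\bz)$, the map $\bx\mapsto\zeta h(\zeta(S\bx+\bz))$ is such a halfspace.
Averaging over $(\zeta,S,\bz)$ shows that every $h$ has error at least $1/2-o(1)$ on
$\widetilde\D$.

Now run a proper $(\alpha,\eps)$-learner on $\widetilde\D$, and estimate the error of its
output with further draws from $\widetilde\D$. In the first case, with probability
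$2/3$ this error is at most $\alpha\rho+\eps+O(\sqrt\eta)$, a constant below $1/2$. We
therefore distinguish the two cases with advantage $2/3-o(1)$, contradicting
Assumption~\ref{ass}.
\end{proof}

\subsection{Worst-Case Hardness}

For a Hermitian operator $0\preceq M\preceq I$ on $\C^m\otimes\C^m$, let
$h_{\rm Sep}(M)$ be the maximum of $\|M^{1/2}(\bu\otimes\bv)\|^2$ over unit vectors
$\bu,\bv\in\C^m$.

\begin{fact}[Harrow and Montanaro~\cite{HM13}]\label{fact:hm}
Fix $\nu>0$. A 3-SAT formula with $n$ clauses can be mapped, in time
$\exp(\widetilde O(\sqrt n))$, to such an $M$ with $m=\exp(\widetilde O(\sqrt n))$, so
that $h_{\rm Sep}(M)=1$ if the formula is satisfiable and $h_{\rm Sep}(M)\le\nu$
otherwise.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
Let $y$ be a uniform sign. Independently, let $\bg,\bh\in\C^m$ have independent
$\N(0,1)$ real and imaginary parts. Regard
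\[
\bx'=\big(\bg,\ \bh,\ y\,M^{1/2}(\bg\otimes\bh),\ 0\big)
\]
as a real vector. Given $y$, it has mean zero and covariance $\Sigma'\preceq2I$, which
does not depend on $y$. The example is $(\bx,y)$, where $\bx=(\bx'+\bz)/2$ and
$\bz\sim\N(0,4I-\Sigma')$ is independent. The marginal is isotropic. Given $y$, each
one-dimensional projection of $\bx'$ is a polynomial of degree at most two in Gaussians,
with variance at most $2$. It therefore has tails $O(e^{-\Omega(r)})$. The covariance of
$\bz$ lies between $2I$ and $4I$. So all one- and two-dimensional densities of $\bx$ are
$O(e^{-\Omega(r)})$ at distance $r$, and $\Omega(1)$ on the unit ball, with absolute
constants.

Suppose that $h_{\rm Sep}(M)\le\nu$. For a unit vector $\bw$,
\[
2\dotp{\bw}{\bx}=\re(\bu^\top\bg)+\re(\bv^\top\bh)+y\re(\bg^\top B\bh)+\dotp{\bw}{\bz}
\]
for some $\bu,\bv,B$ with $\|\bv\|\le1$ and $\|B\|\le\sqrt\nu$. Given $\bg$ and $y$, this
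is a Gaussian with mean $\re(\bu^\top\bg)$ and variance
$\|\bv+yB^\top\bg\|^2+\E\dotp{\bw}{\bz}^2\ge2$. The variances for $y=\pm1$ differ by
$4|\re(\bv^*B^\top\bg)|$, whose expectation is at most $4\sqrt\nu$. So the laws of
$\dotp{\bw}{\bx}$ given $y=1$ and given $y=-1$ are at total variation distance
$O(\sqrt\nu)$. Every halfspace thus has error at least $1/2-O(\sqrt\nu)$.

Suppose that $h_{\rm Sep}(M)=1$. Then $M^{1/2}$ fixes a product $\bu\otimes\bv$ of unit
vectors. With $G=\bu^*\bg$ and $H=\bv^*\bh$, the variable $W=\re G+\re H+y\re(GH)$ is a
linear function of $\bx'$ of norm $\sqrt3$. It satisfies $\E[yW]=0$ and
$\E[yW^3]=6\,\E[\re G\,\re H\,\re(GH)]=6$. The last coordinate of $\bx$ is independent
Gaussian noise. By adding a multiple of it we obtain, for any $L\ge4$, a homogeneous
halfspace $h=\sign(Lg-W)$ with $g\sim\N(0,1)$ independent of $(W,y)$. By Taylor's
theorem,
\[
\E[y\,h(\bx)]=\E\big[y\,(2\Phi(-W/L)-1)\big]=2\varphi(0)L^{-3}+O(L^{-5}).
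\]
For a large absolute $L$, this gives $\err(h)\le1/2-c_1$ with $c_1>0$ absolute.

Choose $\nu$ and $c$ small in terms of $c_1$. Running a polynomial-time proper
$(1+c,c)$-learner and estimating the error of its output separates the two cases. By
Fact~\ref{fact:hm}, this decides 3-SAT in randomized time $\exp(\widetilde O(\sqrt n))$.
\end{proof}

\subsection{Small Noise Rates}

Finally, we move the hard instances into a thin band. This makes $\opt$ small while
keeping $U$ bounded.

\begin{corollary}\label{cor:small}
Under Assumption~\ref{ass}, for every $1\le\alpha<\as$ there is $U$ such that the
following holds. For every $p\in(0,1/2]$ there is $\eps>0$ for which no polynomial-time
proper $(\alpha,\eps)$-learner exists for $(U,1)$-well-behaved marginals, even under the
promise $\opt\le p$. Under randomized ETH, the same holds for some absolute $\alpha>1$.
\end{corollary}
\begin{proof}
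Let $\D$ be an instance from either of the last two proofs. Its one- and
two-dimensional densities are at most $t(r)=A(1+r)^{-3-\kappa}$, for some constants $A$
and $\kappa\in(0,1/2)$. Fix a large constant $K$ and put $\omega=p/K^2$. Define $\D'$,
with one new coordinate $x_0$, as a mixture. With probability $p$, draw
$(\bx,y)\sim\D$ and an independent $x_0\sim\N(0,\omega^2)$. Otherwise, draw
$\bx\sim\N(0,I)$ and an independent $x_0\sim\N(0,\frac{1-p\omega^2}{1-p})$, and set
$y=\sign(x_0)$. The marginal is isotropic, and $\sign(x_0)$ has error $p/2$.

Conditioning on $x_0$ shows that every halfspace has error at least $p\cdot\opt(\D)$ on
$\D'$. Conversely, consider $\sign(x_0+K\omega\dotp{\bv}{\bx})$ for a unit $\bv$. On the
first component it differs from $h_{\bv,0}$ with probability $O(A/K)$. On the second it
errs with probability at most $K\omega=p/K$. Its error is therefore at most
$p\,(\err_\D(h_{\bv,0})+O(A/K))$. For large $K$, the gaps of both reductions are
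preserved after scaling by $p$, and we take $\eps$ to be a small multiple of $p$.

It remains to see that $U$ does not depend on $p$. The second component supplies the
lower bound on the unit disc and has a Gaussian envelope. Any plane has an orthonormal
basis $(c_0,c_1\bu_1),(0,\bu_2)$, where $\bu_1,\bu_2$ are orthonormal, $c_0,c_1\ge0$ and
$c_0^2+c_1^2=1$. Let $\gamma$ be the density of $(\dotp{\bu_1}{\bx},\dotp{\bu_2}{\bx})$
under $\D$. Let $q$ be the projected density of the first component at a point
$(z_1,z_2)$ of norm $r$. We show that $q=O(t(r)/\omega)$. This gives the envelope
$O(K^2t(r))$ for $\D'$, as required.

If $c_1\ge1/2$, then $q\le2\,\E\,t((r-|x_0|)_+)\le2t(r)\,\E(1+|x_0|)^4=O(t(r))$.
Otherwise $c_0>1/2$, and $q=\int\psi(z_1-c_1s)\gamma(s,z_2)\,ds$, where
$\psi\le1/\omega$ is the density of $c_0x_0$. Thus $q\le t(|z_2|)/\omega$, which suffices
when $|z_1|\le\max\{1,|z_2|\}$. In the remaining case $|z_1|\ge\max\{1,r/2\}$. The range
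$|c_1s|\le|z_1|/2$ contributes at most $Ae^{-z_1^2/8}/\omega$. The rest, which is empty
if $c_1=0$, contributes at most $t(|z_1|/(2c_1))/c_1\le A(2/|z_1|)^{3+\kappa}$. Both are
$O(t(r)/\omega)$.
\end{proof}

\begin{thebibliography}{BBHKSZ12}\small

\bibitem[ABL17]{ABL17} P.~Awasthi, M.~F. Balcan, P.~M. Long. The power of localization
for efficiently learning linear separators with noise. \emph{J. ACM}, 2017.

\bibitem[BBHKSZ12]{BBHKSZ12} B.~Barak, F.~Brand\~ao, A.~Harrow, J.~Kelner, D.~Steurer,
Y.~Zhou. Hypercontractivity, sum-of-squares proofs, and their applications.
\emph{STOC}, 2012.

\bibitem[Dan15]{Dan15} A.~Daniely. A PTAS for agnostically learning halfspaces.
\emph{COLT}, 2015.

\bibitem[DIKZ25]{DIKZ25} I.~Diakonikolas, G.~Iakovidis, D.~M. Kane, N.~Zarifis. Robust
learning of multi-index models via iterative subspace approximation. arXiv:2502.09525.

\bibitem[DKKTZ21]{DKKTZ21} I.~Diakonikolas, D.~M. Kane, V.~Kontonis, C.~Tzamos,
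N.~Zarifis. Agnostic proper learning of halfspaces under Gaussian marginals.
\emph{COLT}, 2021.

\bibitem[DKM26]{DKM26} I.~Diakonikolas, D.~M. Kane, M.~Ma. Robust learning of
multi-index models under logconcave distributions via weak partial learners.
arXiv:2610.41961.

\bibitem[DKPZ21]{DKPZ21} I.~Diakonikolas, D.~M. Kane, T.~Pittas, N.~Zarifis. The
optimality of polynomial regression for agnostic learning under Gaussian marginals in
the SQ model. \emph{COLT}, 2021.

\bibitem[DKS17]{DKS17} I.~Diakonikolas, D.~M. Kane, A.~Stewart. Statistical query lower
bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures.
\emph{FOCS}, 2017.

\bibitem[DKS18]{DKS18} I.~Diakonikolas, D.~M. Kane, A.~Stewart. Learning geometric
concepts with nasty noise. \emph{STOC}, 2018.

\bibitem[DKTZ20]{DKTZ20} I.~Diakonikolas, V.~Kontonis, C.~Tzamos, N.~Zarifis. Non-convex
SGD learns halfspaces with adversarial label noise. arXiv:2006.06742.

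\bibitem[DKTZ22]{DKTZ22} I.~Diakonikolas, V.~Kontonis, C.~Tzamos, N.~Zarifis. Learning
general halfspaces with adversarial label noise via online gradient descent.
\emph{ICML}, 2022.

\bibitem[DMT07]{DMT07} C.~Dwork, F.~McSherry, K.~Talwar. The price of privacy and the
limits of LP decoding. \emph{STOC}, 2007.

\bibitem[DPLB24]{DPLB24} A.~Damian, L.~Pillaud-Vivien, J.~D. Lee, J.~Bruna.
Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.

\bibitem[GJ95]{GJ95} P.~Goldberg, M.~Jerrum. Bounding the Vapnik--Chervonenkis dimension
of concept classes parameterized by real numbers. \emph{Machine Learning}, 1995.

\bibitem[HJ26]{HJ26} J.~Huang, B.~Juba. Near-optimal cryptographic hardness of learning
with homogeneous halfspaces under Gaussian marginals. arXiv:2604.26446.

\bibitem[HM13]{HM13} A.~Harrow, A.~Montanaro. Testing product states, quantum
Merlin--Arthur games and tensor optimization. \emph{J. ACM}, 2013.

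\bibitem[INK97]{INK97} J.~Inoue, H.~Nishimori, Y.~Kabashima. On-line learning of
non-monotonic rules by simple perceptron. \emph{J. Phys. A}, 1997.

\bibitem[JAAKK22]{JAAKK22} Z.~Ji, K.~Ahn, P.~Awasthi, S.~Kale, S.~Karp. Agnostic
learnability of halfspaces via logistic loss. arXiv:2201.13419.

\bibitem[TV26]{TV26} S.~Tikhonov, A.~Vasilyan. Proper agnostic learning of functions of
halfspaces under Gaussian marginals. arXiv:2605.27594.

\bibitem[Ver18]{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge
University Press, 2018.

\bibitem[Zhe26]{Zhe26} Z.~Zheng. Proper agnostic learning of affine halfspaces under
log-concave marginals. arXiv:2611.04344.

\end{thebibliography}
\end{document}
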